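\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Counting Proof of the Error Bound for \\ True Self-Avoiding Walk Monte Carlo Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ding and Anantharam on Markov chain Monte Carlo (MCMC) integration by true self-avoiding walk (TSAW). Their walk follows an irreducible kernel $P$ on a finite set, with an exponential penalty on overused edges.

The theorem says that, if $\pi$ is the stationary distribution of $P$, the visit counts and edge counts obey
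\[
L_t(i)-t\pi_i=O(\sqrt{\log t})
\quad\text{and}\quad
N_t(i,j)-t\pi_iP_{ij}=O(\sqrt{\log t})
\qquad\text{almost surely},
\]
so that empirical averages have error $O(\sqrt{\log t}/t)$.

We fix one edge $(i,j)$ and count the departures from $i$ that leave this edge overused by more than $k$. Raising $k$ to $k+1$ multiplies the expected count by a factor exponentially small in $k$, which gives a Gaussian tail bound. No Lyapunov function, exponential moment or time change is needed, and the explicit constants of the original theorem are improved.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider an irreducible Markov kernel $P$ on a finite set $V$, with stationary distribution $\pi$. MCMC approximates $\pi(f):=\sum_i\pi_if(i)$ by averaging $f:V\to\mathbb R$ along a walk $(X_t)_{t\ge0}$. In terms of the counts
\[
L_t(i):=\sum_{s=0}^{t-1}\one\{X_s=i\},
\qquad
N_t(i,j):=\sum_{s=0}^{t-1}\one\{X_s=i,\ X_{s+1}=j\},
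\]
the error of this approximation is
\begin{equation}\label{eq:error}
\frac1t\sum_{s=0}^{t-1}f(X_s)-\pi(f)=\frac1t\sum_{i\in V}f(i)\bigl(L_t(i)-t\pi_i\bigr).
\end{equation}

For the Markov chain with kernel $P$, this error is typically of order $t^{-1/2}$. Ding and Anantharam \cite{DA} proposed a TSAW that keeps track of the \emph{excess}
\[
\epsilon_t(i,j):=N_t(i,j)-L_t(i)P_{ij}
\]
of each directed edge, and multiplies the weight $P_{ij}$ by $e^{-\lambda\epsilon_t(i,j)}$ for a fixed $\lambda>0$. Their main result \cite[Corollary~4.8]{DA} is that, almost surely,
\[
L_t(i)-t\pi_i=O(\sqrt{\log t}),
\qquad
N_t(i,j)-t\pi_iP_{ij}=O(\sqrt{\log t}),
\]
with explicit constants. The error \eqref{eq:error} is then $O(\sqrt{\log t}/t)$.

The difficulty lies in bounding the excess, and \cite{DA} does so in five stages (Theorem~4.1 to Corollary~4.5 there). First, a drift inequality is proved for $e^{\alpha M}$, where $M$ is the largest excess in an auxiliary urn. Each row of the walk is then identified with a shifted urn, by a time change along stopping times that may be infinite. The drift inequality is transferred to the rows, the resulting moment bounds are estimated as functions of $\alpha$, and finally $\alpha$ is tuned to the time $t$.

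We replace these stages by one count. Fix an edge $(i,j)$, and let $A_k$ be the number of departures from $i$ before time $t$ that leave the excess of $(i,j)$ above $k$. On every trajectory, at least a fraction $P_{ij}$ of these departures go to $j$, since otherwise the excess could not stay so high. But the penalty makes such moves unlikely. Comparing the two facts gives
\[
\Ebb A_{k+1}\le \frac{e^{-\lambda k}}{p_{\min}}\,\Ebb A_k ,
\]
where $p_{\min}$ is the smallest positive entry of $P$. Since $A_0\le t$, the excess is unlikely to pass level $k$ once $\lambda k^2/2$ is well above $\log t$. A flow identity from \cite{DA}, which we prove again, then turns this into the theorem.

Section~\ref{sec:related} describes earlier work and the ideas we borrow. Section~\ref{sec:warmup} illustrates the count on the smallest star graph. Section~\ref{sec:main} contains the complete proof and does not depend on the warm-up.

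\section{Related Work}
\label{sec:related}

The model and the theorem are due to Ding and Anantharam \cite{DA}, whose proof is the only earlier one we know. Their benchmark was the self-repellent walk of Doshi, Hu, and Eun \cite{DHE}, which lowers the asymptotic variance but keeps the $t^{-1/2}$ scale. We keep two observations from \cite{DA}. One is that the excesses in a row sum to zero, which bounds both the normalizing factor and the negative excesses. The other is the flow identity \eqref{eq:flow}. The principle that small edge discrepancies force small occupation errors appears earlier in the work of Holroyd and Propp on rotor and stack walks \cite[Theorem~4 and Proposition~21]{HP}.

TSAW originates with Amit, Parisi, and Peliti \cite{APP}. T\'oth and Vet\H{o} \cite{TV} studied a version on $\mathbb Z$ with repulsion on directed edges. There each site has two exits, the difference of their counts is a birth--death chain, and tail bounds come from an explicit stationary law \cite[Section~3.1]{TV}. The chain in our warm-up is theirs, with exponential weights. For self-balancing sampling from a finite alphabet, McNulty and Raban \cite{MR} prove an $O(1/t)$ bound on the expected total variation error, by way of a Foster--Lyapunov drift condition.

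Bounding each level by the level below is a familiar technique. It is the layered induction of Azar, Broder, Karlin, and Upfal \cite{ABKU} for balanced allocations, and it underlies the stationary tail bounds of Bertsimas, Gamarnik, and Tsitsiklis \cite{BGT} for queueing networks. Our inequality \eqref{eq:balance} is a pathwise form of the balance of flow across a level that is standard in queueing theory. The contribution here is to apply such a count to a single edge of the TSAW, in the walk's own time. The proof invokes no result from the papers above.

\section{A warm-up: TSAW on the star with two leaves}
\label{sec:warmup}

Take a hub $0$ and leaves $1,2$, with $P_{01}=P_{02}=\frac12$ and $P_{10}=P_{20}=1$. At each departure from the hub, the difference $D_s:=N_s(0,1)-N_s(0,2)$ moves up or down by one, with odds $e^{-\lambda D_s}$ to $1$. Let $u_k$ and $v_k$ be the expected numbers of moves $k\to k+1$ and $k\to k-1$ in the first $t$ steps.

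The odds give $u_k=e^{-\lambda k}v_k$. For $k\ge1$, each move $k\to k-1$ undoes an earlier move $k-1\to k$, so $v_k\le u_{k-1}$. Since $u_0\le t$,
\[
\Pbb\Bigl(\max_{s\le t}D_s>k\Bigr)\le u_k\le t\,e^{-\lambda(1+2+\dots+k)}.
\]

For a general kernel the excess of one edge is not a Markov chain, and its upward and downward steps have different sizes. The same argument works once we count all the steps that end above a level.

\section{Level Counting for MCMC Estimation}
\label{sec:main}

Let $P$ be any irreducible kernel on the finite set $V$. It may be periodic or nonreversible, and it may have loops. Call $(i,j)$ an \emph{edge} if $P_{ij}>0$. Let $p_{\min}$ be the least value of $P_{ij}$ over edges, and let $d_{\max}$ be the largest number of edges leaving a state.

\paragraph{The TSAW transition rule.}
Let $\lambda>0$ and $\mathcal F_t:=\sigma(X_0,\dots,X_t)$. The law of $X_0$ is arbitrary, and on the event $\{X_t=i\}$,
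\begin{equation}\label{eq:rule}
\Pbb(X_{t+1}=j\mid\mathcal F_t)=Q_t(i,j):=
\frac{P_{ij}\,e^{-\lambda\epsilon_t(i,j)}}{\sum_{\ell\in V}P_{i\ell}\,e^{-\lambda\epsilon_t(i,\ell)}}.
\end{equation}
The walk moves only along edges, so $\epsilon_t$ vanishes off the edges. Since $\sum_jN_t(i,j)=L_t(i)$, the excesses of the edges leaving $i$ sum to zero. One of them is therefore nonpositive, and its term in the denominator of \eqref{eq:rule} is at least $p_{\min}$. Thus
\begin{equation}\label{eq:penalty}
Q_t(i,j)\le \frac{P_{ij}}{p_{\min}}\,e^{-\lambda\epsilon_t(i,j)}.
\end{equation}

\subsection{The excess of a single edge}

\begin{lemma}[Gaussian tail for the excess]\label{lem:tail}
For every edge $(i,j)$ and all integers $t\ge1$ and $k\ge0$,
\[
\Pbb\Bigl(\max_{s\le t}\epsilon_s(i,j)>k\Bigr)\le t\,p_{\min}^{-k}\,e^{-\lambda k(k-1)/2}.
\]
\end{lemma}

\begin{proof}
Write $p:=P_{ij}$ and $x_s:=\epsilon_s(i,j)$, so that $x_0=0$ and
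\begin{equation}\label{eq:step}
x_{s+1}-x_s=\one\{X_s=i,\ X_{s+1}=j\}-p\,\one\{X_s=i\}.
\end{equation}
Let $S_k:=\{0\le s<t:\ x_{s+1}>k\}$ be the set of steps that end above level $k$. Let $A_k$ count the $s\in S_k$ with $X_s=i$, and let $B_k$ count those with $X_s=i$ and $X_{s+1}=j$.

\emph{Staying high requires using the edge.}
Split $S_k$ into maximal runs of consecutive integers. A run $\{a,\dots,b\}$ has $x_a\le k<x_{b+1}$, where the first inequality holds by maximality, or because $x_0=0$ if $a=0$. So the increments of $x$ over each run have positive sum. Summing \eqref{eq:step} over $S_k$ therefore gives
\begin{equation}\label{eq:balance}
pA_k\le B_k .
\end{equation}

\emph{Using the edge when high is unlikely.}
The increments of $x$ are at most $1$, so a step $s$ counted by $B_{k+1}$ has $x_s>k$. Conditioning on $\mathcal F_s$ for each $s$ and using \eqref{eq:penalty},
\begin{equation}\label{eq:rare}
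\Ebb B_{k+1}
\le \frac{p\,e^{-\lambda k}}{p_{\min}}\;\Ebb\,\#\{s<t:\ X_s=i,\ x_s>k\}
\le \frac{p\,e^{-\lambda k}}{p_{\min}}\;\Ebb A_k .
\end{equation}
The second inequality holds because $x$ starts at $0$ and changes only at departures from $i$. A departure from $i$ that starts above $k$ thus has an immediate predecessor among these departures, and that predecessor ended above $k$.

By \eqref{eq:balance} at level $k+1$ and \eqref{eq:rare}, we have $\Ebb A_{k+1}\le p_{\min}^{-1}e^{-\lambda k}\,\Ebb A_k$ for all $k\ge0$. Starting from $A_0\le t$, we obtain
\[
\Ebb A_k\le t\,p_{\min}^{-k}\,e^{-\lambda k(k-1)/2}.
\]
If $x$ exceeds $k$ by time $t$, the first step that takes it there is counted by $A_k$. The lemma follows from $\Pbb(A_k\ge1)\le\Ebb A_k$.
\end{proof}

\subsection{From the excess to vertex and edge discrepancies}

The passage to visit counts is deterministic. The matrix $I-P^\top$ is injective on vectors whose entries sum to zero. Indeed, if $v$ is such a vector and $P^\top v=v$, then $\pi+\eta v$ is a stationary distribution for small $\eta>0$, because $\pi$ is positive. Uniqueness of $\pi$ gives $v=0$. As $V$ is finite, there is a least constant $\kappa=\kappa(P)\in[0,\infty)$ such that
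\begin{equation}\label{eq:kappa}
\|v\|_\infty\le\kappa\,\|(I-P^\top)v\|_\infty
\qquad\text{whenever }\textstyle\sum_iv_i=0.
\end{equation}

\begin{lemma}[Deterministic control of the visit counts]\label{lem:flow}
Suppose that $\epsilon_t(i,j)\le k$ for every edge $(i,j)$. Then for all $i,j\in V$,
\[
|\epsilon_t(i,j)|\le(d_{\max}-1)k,
\qquad
|L_t(i)-t\pi_i|\le R(k):=\kappa\bigl(|V|(d_{\max}-1)k+1\bigr).
\]
\end{lemma}

\begin{proof}
The excess of an edge is minus the sum of the excesses of the other edges leaving the same state, so it is at least $-(d_{\max}-1)k$. It is also at most $k$, and it is zero if $d_{\max}=1$. This proves the first bound.

Counting arrivals at $j$ gives $\sum_iN_t(i,j)=L_t(j)-\one\{X_0=j\}+\one\{X_t=j\}$. Substituting $N_t(i,j)=L_t(i)P_{ij}+\epsilon_t(i,j)$ and using $P^\top\pi=\pi$, we get
\begin{equation}\label{eq:flow}
\bigl[(I-P^\top)(L_t-t\pi)\bigr](j)=\sum_{i\in V}\epsilon_t(i,j)+\one\{X_0=j\}-\one\{X_t=j\}.
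\end{equation}
The right side is at most $|V|(d_{\max}-1)k+1$ in absolute value. The entries of $L_t-t\pi$ sum to zero, so \eqref{eq:kappa} gives the second bound.
\end{proof}

The two lemmas give the theorem, both at a fixed time and almost surely.

\begin{theorem}[Discrepancy bounds and estimator error]\label{thm:main}
Let $(X_t)$ follow \eqref{eq:rule}, and let $t\ge1$ and $k\ge0$ be integers. Outside an event of probability at most
\begin{equation}\label{eq:failure}
|V|^2\,t\,p_{\min}^{-k}\,e^{-\lambda k(k-1)/2},
\end{equation}
the following hold for all $i,j\in V$ and all $f:V\to\mathbb R$:
\begin{enumerate}
\item[\textnormal{(i)}] $|L_t(i)-t\pi_i|\le R(k)$;
\item[\textnormal{(ii)}] $|N_t(i,j)-t\pi_iP_{ij}|\le P_{ij}R(k)+(d_{\max}-1)k$;
\item[\textnormal{(iii)}] $\bigl|\frac1t\sum_{s=0}^{t-1}f(X_s)-\pi(f)\bigr|\le \|f\|_\infty|V|\,R(k)/t$.
\end{enumerate}
Almost surely, \textnormal{(i)--(iii)} hold for all large $t$ with $k=k_t:=\lceil\sqrt{6\lambda^{-1}\log t}\,\rceil$. In particular, almost surely,
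\begin{gather*}
L_t(i)-t\pi_i=O(\sqrt{\log t}),
\qquad
N_t(i,j)-t\pi_iP_{ij}=O(\sqrt{\log t}),\\
\frac1t\sum_{s=0}^{t-1}f(X_s)-\pi(f)=O\Bigl(\frac{\sqrt{\log t}}{t}\Bigr).
\end{gather*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tail} and a union bound over the edges, every excess at time $t$ is at most $k$, except with probability at most \eqref{eq:failure}. Lemma~\ref{lem:flow} then gives (i). It also gives (ii), because
\[
N_t(i,j)-t\pi_iP_{ij}=P_{ij}\bigl(L_t(i)-t\pi_i\bigr)+\epsilon_t(i,j).
\]
Part (iii) follows from (i) and \eqref{eq:error}. For $k=k_t$, the quantity \eqref{eq:failure} is $t\,e^{-3\log t+O(\sqrt{\log t})}=t^{-2+o(1)}$. This is summable in $t$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\paragraph{Comparison with the original constants.}
The three bounds of \cite[Corollary~4.8]{DA}, asserted almost surely for all large $t$, are (i)--(iii) with two substitutions. First, $k_t$ is replaced by a quantity exceeding $2\sqrt{\Lambda_t/\lambda}$, where $\Lambda_t=\log\bigl(|V|(t+1)(t+2)^{1+\delta}\bigr)$ and $\delta>0$. That quantity is at least $\sqrt{8\lambda^{-1}\log t}$, hence at least $k_t$ for large $t$. Second, $\kappa$ is replaced by $\|\mathcal L^\#\|_{\infty\to\infty}$, where $\mathcal L^\#$ is the group inverse of $I-P^\top$. Since $\mathcal L^\#(I-P^\top)=I-\pi\one^\top$ fixes every zero-sum vector, $\kappa\le\|\mathcal L^\#\|_{\infty\to\infty}$. So Theorem~\ref{thm:main} implies the original statement, including its explicit constants.

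The number $6$ in $k_t$ can in fact be lowered to any $c>2$, which halves the leading constant of \cite{DA}. To see this, choose $c'\in(2,c)$ and apply Lemma~\ref{lem:tail} only at the times $T=2^n$, with $k=\lceil\sqrt{c'\lambda^{-1}\log T}\,\rceil$. The bounds $T^{1-c'/2+o(1)}$ are summable in $n$. The lemma covers all $t\in(T/2,T]$ at once, and for these $t$ we have $k\le\sqrt{c\lambda^{-1}\log t}$ when $n$ is large.

\section{Conclusion}

The almost-sure $O(\sqrt{\log t}/t)$ error of TSAW integration follows from two inequalities about one edge: a high excess can be sustained only by using the edge at its nominal rate, and the penalty makes each such use unlikely. The square root arises because the cost of reaching level $k$ is the sum of the costs of the levels below it, which is about $\lambda k^2/2$. The transition rule entered only through \eqref{eq:penalty}. Theorem~\ref{thm:main} therefore holds for every walk along the edges of $P$ that satisfies this one-sided bound, however else it depends on its past.

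\end{document}
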